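\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}

\title{Phase Balancing With Constant Signed Gains: Generic Assignment of All but a Bounded Number of Velocity Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which balanced formations of $N$ unit-speed agents can be reached under the all-to-all Kuramoto-type steering law when each agent has its own constant gain, of either sign. Let $N\geq16$ be even. For almost every set of initial headings and every balanced target with pairwise distinct headings, we prove that suitable gains drive the agents to a stable balanced formation in which all but at most $13$ of them have exactly their target headings. For odd $N$ the same holds with $14$ exceptions, provided the target is not nearly collinear. Without this proviso, it holds for all large $N$ with a bounded number of exceptions. The gains that we construct obey, to leading order, an explicit cotangent law in the target headings. Positive gains cannot achieve such an assignment. The result is an existence theorem, and its gains are finely tuned to the initial headings and the target.
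\end{abstract}

\section{Introduction}
\subsection{Prelude}
A group of unit-speed agents is balanced when its velocity vectors add up to zero. Sepulchre, Paley and Leonard \cite{SPL} stabilized this condition by a Kuramoto-type steering law with one common gain. For $N\geq3$ the balanced formations form a set of dimension $N-2$. A common gain offers no choice among them, since it only sets the time scale. Jain and Ghose \cite{JG} proposed to make this choice by giving each agent its own constant gain.

\subsection{Motivations}
With two or three agents, a balanced formation has a rigid shape, and the conserved quantity $\sum_k\theta_k/K_k$ gives its orientation. In this way Jain and Ghose showed that two agents can reach every balanced formation once a negative gain is allowed. They observed in simulation that a negative gain also helps three agents. For general $N$, they left open how the gains are related to the final angular separations.

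There are $N-1$ gain ratios and $N-2$ quantities to assign, so one may hope that nearly everything is reachable. However, the gains are chosen only once, and each of them affects every agent. With mixed signs, the agents need not balance at all \cite{HS}. We show that the hope is nevertheless justified, up to a number of agents that does not grow with $N$.

\subsection{Literature Review}
The closest work is \cite{JG}, together with its companion \cite{JG2} on synchronization. Hong and Strogatz \cite{HS} studied the same equations with two gain values of opposite signs and found incoherent, polarized and rotating states. The holonomy of the rotating states is examined in \cite{CJ}. Phase patterns have been assigned by designing edge weights and natural frequencies \cite{Men}, or coupling functions \cite{Mos}. Those designs shape the set of equilibria. Here every balanced formation is an equilibrium for all gains, so only the transient can select one.

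We borrow two ideas. The first is the M\"obius reduction of identically driven oscillators \cite{WS,MMS}, with its gradient structure in the disc \cite{CEM}, which extends to weighted order parameters \cite{CEM2}. The second is the canard phenomenon \cite{Ben}, in which a finely tuned solution passes from an attracting branch to a repelling one.

\subsection{Contributions}
\begin{itemize}
\item For $N\geq15$, almost every initial condition, and every balanced target with distinct headings (not nearly collinear if $N$ is odd), constant gains give convergence to a stable balanced formation that agrees with the target for all but $14$ agents (Theorem~\ref{main}).
\item For large $N$, the collinearity condition can be dropped at the price of a larger absolute constant (Corollary~\ref{allN}).
\item For these gains, we give the leading-order relation between gains and final headings (Theorem~\ref{law}).
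\item On an open set of initial conditions, no choice of positive gains can move any agent far (Theorem~\ref{pos}).
\end{itemize}

\subsection{Organization}
Section II states the problem and outlines the design. Section III studies agents with gains $\pm1$. Section IV analyzes a nominal choice of gains, and Section V perturbs it to obtain the main results. Section VI concludes.

\section{System Description and Problem Formulation}
\subsection{System Model}
The model of \cite{JG} is
\[
\dot r_k=e^{i\theta_k},\qquad \dot\theta_k=\omega_0-\frac{K_k}{N}\sum_{j=1}^N\sin(\theta_j-\theta_k),\qquad k=1,\ldots,N,
\]
with constant real gains $K_k$. We take $\omega_0=0$; otherwise the results hold in a rotating frame. Put $z_k=e^{i\theta_k}$ and $P_N=\sum_kz_k$. After rescaling time,
\begin{equation}\label{sys}
\dot\theta_k=K_k\im(\bar P_Nz_k).
\end{equation}

\subsection{Notations}
We write $\langle u,v\rangle=\re(\bar uv)$. From \eqref{sys},
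\[
\dot P_N=-AP_N,\qquad Av=\sum_kK_k\langle v,iz_k\rangle iz_k .
\]
A formation is \emph{balanced} if $P_N=0$, and we call it \emph{stable} if moreover $A$ is positive definite. All nearby solutions then converge exponentially to nearby balanced formations. Two headings are \emph{parallel} if they agree modulo $\pi$. Stars denote target values.

\subsection{Background}
We use three standard facts.

(T) \emph{Tikhonov's theorem} \cite[Ch.~11]{Kh}. Consider a smooth system $\dot x=f(x,y,\epsilon)$, $\epsilon\dot y=g(x,y)$. Let $y_0(x)$ be a branch of exponentially stable equilibria of the fast equation, with $y(0)$ in its basin. On compact time intervals where the reduced solution exists, $x$ converges to it as $\epsilon\to0$, and $y$ is uniformly approximated by $y_0(x)$ plus the initial fast transient. This is uniform on compact sets of data.

(S) \emph{Semi-algebraic sets} \cite{BCR}. Their projections are semi-algebraic. A semi-algebraic subset of a semi-algebraic manifold with empty interior is nowhere dense and null. A projection that covers an open set has a smooth section over a smaller open set.

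(D) \emph{Brouwer degree} \cite{De}. Let a continuous map on a box have its $j$th component negative on the lower $j$th face and positive on the upper one, for each $j$. Then it has a zero. On any compact neighborhood of its zero set, every sufficiently close continuous map also has a zero.

The following theorem shows why negative gains are needed.

\begin{thm}\label{pos}
Fix a balanced formation with no two headings parallel. There is a constant $C$ such that, for all small $\delta$ and all positive gains, a solution starting within $\delta$ of this formation stays within $C\delta$ of it.
\end{thm}

\begin{proof}
Label the agents so that $K_1\geq K_2\geq\cdots$. Near the formation, agents $1$ and $2$ alone give $A\geq cK_2$, with $c>0$ independent of the gains. Hence $|P_N(t)|\leq N\delta e^{-cK_2t}$, and each agent $k\geq2$ turns by at most $N\delta/c$. Then $z_1=P_N-\sum_{k\geq2}z_k$ also moves by $O(\delta)$. The solution therefore stays where these estimates are valid.
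\end{proof}

\subsection{Problem Description}
Given $N\geq15$, the initial headings and a target, we seek gains for which the solution converges to a stable balanced formation that matches the target for as many agents as possible.

\begin{assumption}\label{ass}
(a) The target is balanced, and its headings are pairwise distinct modulo $2\pi$. (b) If $N$ is odd, then $\sum_k|\sin(\theta_k^*-\phi)|\geq C_0$ for every $\phi$.
\end{assumption}

Here $C_0$ is an absolute constant. It is large in terms of a small absolute constant $\nu>0$, which is fixed by the proof of Lemma~\ref{stop}. The constants in $O(\nu)$ and $O(\nu^2)$ are absolute. For evenly spaced headings, the sum in (b) is at least $N/2$.

Let $m=0$ for even $N$ and $m=1$ for odd $N$, and put $d=m+1$. After relabeling, the agents have the following roles.

The \emph{brake} is agent $N$, chosen to minimize $\langle P_N(0),z_k(0)\rangle$. Put $P=P_N-z_N$. If $P_N(0)\neq0$, then
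\[
|P(0)|^2\geq1+(1-2/N)|P_N(0)|^2>1 .
\]
A very large $K_N$ enforces $z_N\approx-P/|P|$, so that $P_N\approx(1-1/|P|)P$. The other agents then follow the orbit of
\begin{equation}\label{unbraked}
\dot\theta_k=K_k\im(\bar Pz_k),\qquad k<N,
\end{equation}
and halt where $|P|$ first reaches $1$. We study \eqref{unbraked} and restore the brake at the end.

Any $d$ further agents are the \emph{followers}, with mean heading $\psi$. The remaining agents, even in number, are the \emph{crowd}. They receive signs $s_k=\pm1$ with $\sum s_k=0$, chosen to maximize
\[
B=\Big|\sum_{\text{crowd}}s_k(z_k^*)^2\Big| .
\]
Two of them, labeled $1$ and $2$, with $s_1=1$ and $s_2=-1$, are selected after Lemma~\ref{init}. Together with the followers they form the \emph{rotor}. The rest of the crowd is the \emph{group} $\G$. For small $\epsilon>0$, the \emph{nominal gains} are
\[
K_1=1,\qquad K_2=-\frac1{1-\epsilon},\qquad K_k=-\frac d\epsilon\ \text{ (followers)},\qquad K_k=s_k\ \ (k\in\G).
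\]
Their reciprocals add up to zero.

The motion will be as follows. The group first collapses, so that its velocity vectors cancel, while the rotor keeps turning. A slight increase of $K_1$ makes the rotor drift, and this carries the collapsed group from an attracting direction to a repelling one. Meanwhile, tiny differences between the gains are converted into differences between the headings. The group then expands to the target, where the brake stops it.

\section{Agents With Gains of Equal Magnitude}
\subsection{Reduction to the Disc}
Consider agents with $K_k=s_k$ and $\sum s_k=0$, in any field $P(t)$. The variables $w_k=s_kz_k=e^{i\vartheta_k}$ all satisfy $\dot w=(\bar Pw^2-P)/2$. Relative to a base configuration $w^0$, they therefore evolve as \cite{MMS,CEM}
\begin{equation}\label{mob}
w_k=e^{i\gamma}\frac{w_k^0-\zeta}{1-\bar\zeta w_k^0},\qquad
\dot\zeta=\tfrac12(1-|\zeta|^2)e^{-i\gamma}P,\qquad|\dot\gamma|\leq|\zeta||P|,
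\end{equation}
with $|\zeta|<1$. Define
\[
S=\sum s_kw_k,\quad\beta=\tfrac12\sum s_kw_k^2,\quad I=\sum s_k\vartheta_k^0 \bmod 2\pi,\quad F(\zeta)=-\sum s_k\log(1-\zeta\bar w_k^0).
\]
Using $\sum s_k=0$, one finds
\begin{equation}\label{id}
S=e^{i\gamma}(1-|\zeta|^2)\overline{F'(\zeta)},\qquad\dot F=\tfrac12\bar SP,\qquad\dot S=\beta\bar P .
\end{equation}
We call the motion \emph{free} if $P$ is a positive multiple of $S$. Then $\im F$ and $\sum s_k\vartheta_k$ are constant, and $\re F$ increases.

The function $e^F$ is rational. Since $\arg(1-e^{it})\equiv(t+\pi)/2$ modulo $\pi$, it maps the unit circle into $e^{iI/2}\mathbb R\cup\{\infty\}$. We also record, with $w=w_k^0$,
\begin{equation}\label{der}
s_k\frac{\partial\im F(\zeta)}{\partial\vartheta_k^0}=\frac12-\frac{1-|\zeta|^2}{2|w-\zeta|^2},\qquad
s_k\frac{\partial F'(\zeta)}{\partial\vartheta_k^0}=\frac{-iw}{(w-\zeta)^2}.
\end{equation}

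\subsection{Free Motion From the Initial Headings}
\begin{lem}\label{init}
For almost every initial configuration of the crowd, the motion with $P=S$ has $S\neq0$ at all times. Moreover, there is an agent $j$ with $s_j=1$ such that $\vartheta_j-\vartheta_k\to I$ modulo $2\pi$ for all $k\neq j$, and $I\notin\pi\mathbb Z$.
\end{lem}

\begin{proof}
Take the initial configuration as base. Discarding a null set, we assume that the $w_k^0$ are distinct, that $F'(0)\neq0$, and that $I\notin\pi\mathbb Z$.

We may also assume that $e^F$ is non-real at every critical point in the disc. Otherwise (S) gives a critical point $\zeta\neq0$ that depends smoothly on $w^0$ in an open set, with $\im F(\zeta)$ constant. The first expression in \eqref{der} then vanishes at every $w_k^0$, but it has only two zeros.

Along the motion, $e^F$ is real and increases from $1$, so $\zeta(t)$ converges. An interior limit would be a critical point with $e^F$ real. Thus the limit lies on the circle, and since $I\neq0$, it is a pole $w_j^0$ of $e^F$. Hence $s_j=1$. By \eqref{mob}, all other $w_k$ merge, and the conservation of $\sum s_k\vartheta_k$ gives the limiting angle.
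\end{proof}

We label this agent $1$, and label any crowd agent with negative sign $2$. In the limit, $S=z_1+z_2$, and the angle $\varphi_*$ from $S$ to $z_1$ satisfies $0<|\varphi_*|<\pi/2$. Complex conjugation preserves \eqref{sys}, so we may assume $\varphi_*>0$.

\subsection{Free Motion Towards the Target}
In the next lemma, $S$, $\beta$, $I$ and $F$ refer to the group $\G$.

\begin{lem}\label{target}
Under Assumption~\ref{ass}, there are a set $\A\subset\G$ omitting nine agents, an agent $o\in\A$, and constants $b>0$ and $0<\rho\leq1/8$ with $\ell:=10(m+\rho)/b\leq\nu^2$, such that the following holds. For all small $h$, there is a continuous family of base configurations $w^0(q)$, $q\in[-h,h]^{\A}$, with these properties.
\begin{enumerate}
\item[(i)] $\vartheta^0_k-\vartheta^0_o=\vartheta_k^*-\vartheta_o^*+q_k$ for $k\in\A\setminus\{o\}$.
\item[(ii)] $|F'(0)|=m$, and $F$ has a critical point $\zeta_s=-\frac m{2b}(1+O(\nu^2))$ with $\im F(\zeta_s)=0$. For $|\zeta|,|\gamma|\leq\ell$,
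\[
F''=-2b(1+O(\nu^2)),\qquad\beta=-b(1+O(\nu^2)).
\]
\item[(iii)] $F$ has a simple critical point $\zeta_0$ on the circle, different from all $w_k^0$. A free orbit with $\im F=q_o/2$ runs from $\zeta_0$ to a point $\zeta_1=\zeta_s-\frac{3\rho}{2b}(1+O(\nu^2))$. This arc depends continuously on $q$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: nine closing agents.} Let $v$ be the sum of the targets of the brake and the rotor, so $|v|\leq5$. The remaining targets add up to $-v$, so one of them has $\langle z_k^*,v\rangle\leq0$. Adding it to $v$ raises $|v|^2$ by at most $1$. We do this nine times and call the selected agents \emph{closers}. The others form $\A$. Their targets add up to $-v$, where now $|v|\leq\sqrt{34}$. We place $\A$ at its targets and use the closers to solve
\begin{equation}\label{con}
I=0,\ S=0\quad(m=0);\qquad I=0,\ |S|=1,\ \im F(\zeta_s)=0\quad(m=1).
\end{equation}

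Two closers have the same sign. Give them opposite headings. They add nothing to $S$, and turning them together adjusts $I$ to zero. The other seven must add up to $v+S$, which has length less than $6.9$.

Every such vector is the sum of a symmetric fan of seven distinct unit vectors. A small perturbation with the same sum makes them pairwise non-parallel. Indeed, if an angle between two of them were locally constant on the constraint set, the multiplier rule would give a nonzero linear form vanishing at the other five. By the implicit function theorem and compactness, the seven can be chosen continuously as their sum varies over a disc of some absolute radius. This solves \eqref{con} for $m=0$.

\emph{Step 2: the case $m=1$.} Split the crowd at the median of $\re(z_k^*)^2$, and then at that of $\im(z_k^*)^2$. The maximality of $B$ gives a point $u$ with $\sum|(z_k^*)^2-u|\leq2B$. Moving $u$ to the nearest $(z_k^*)^2$ gives $|u|=1$ and the bound $4B$. By Assumption~\ref{ass}(b), $B\geq(C_0-3)/2$.

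The moments $M_l=\sum s_k(w_k^*)^l$ of the crowd satisfy $|M_l|\leq2lB+3$. To see this, replace $(z_k^*)^{2j}$ by $u^j$, where $j=\lfloor l/2\rfloor$, and use $\sum s_k=0$ and $|\sum z_k^*|\leq3$. Deleting agents $1,2$ and moving the closers changes each moment by at most $20$.

Rotate the frame so that $M_2=-B$ for the crowd, and set $b=B/2$, $\rho=1/8$. In terms of the moments of the group, $F'=\sum_l\bar M_l\zeta^{l-1}$. For $|\zeta|,|\gamma|\leq\ell$ we obtain $F''=-B+O(1)$, and likewise $2\beta=-B+O(1)$. If $S=-e^{ia}$, it follows that
\[
\zeta_s=-e^{-ia}/B+O(B^{-2}),\qquad\im F(\zeta_s)=-\sin(2a)/(2B)+O(B^{-2}).
\]
For large $C_0$, the intermediate value theorem solves \eqref{con} with $a=O(1/B)$, and (ii) holds.

\emph{Step 3: general position.} The derivatives of the three constraints \eqref{con} with respect to a closer have the form $s_kf(w_k^0)$. The three functions $f$ are independent members of
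\[
\mathcal V=\operatorname{span}\{1,\ w,\ \bar w,\ |w-\zeta_s|^{-2}\},
\]
where $\zeta_s=0$ if $m=0$. A nonzero member of $\mathcal V$ has at most four zeros on the circle, and seven closers have distinct $w_k^0$. So near our solution, the constraints define a submersion, and their zero set is a manifold. We claim that each of the following events is nowhere dense in it:
\begin{enumerate}
\item[(a)] a closer has the same $w_k^0$ as another agent;
\item[(b)] $e^F$ is real at a critical point $\zeta\neq\zeta_s$ in the disc;
\item[(c)] a critical point $\zeta$ of $F$ on the circle is multiple, or equals some $w_k^0$ with $k\in\A$;
\item[(d)] $m=0$ and $F''(0)=0$.
\end{enumerate}
Otherwise, by (S), the event holds on an open subset, with a smooth choice of $\zeta$, and we apply the multiplier rule. In case (a), this gives a nonzero member of $\mathcal V$ with five zeros. In cases (b), (c) and (d), it shows by \eqref{der} that $|w-\zeta|^{-2}$, $w(w-\zeta)^{-2}$ or $\bar w^2$, respectively, agrees with a member of $\mathcal V$ at seven points. After clearing denominators, the difference is a trigonometric polynomial of degree at most three, so it vanishes identically. This is impossible, as comparison of the poles shows (note that $\zeta\neq0$ in (b)).

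We choose the closers outside these four events. If $m=0$, we rotate the frame so that $\beta=-b<0$. Then (ii) holds for small $\rho$.

\emph{Step 4: the incoming orbit.} Follow backward the free orbit that enters the saddle $\zeta_s$ from the left. Along it, $e^F$ is positive and decreasing, so by (b) it tends to a point $\zeta_0$ of the circle. Since $I=0$, the function $e^F$ is real on both the circle and the orbit. Its derivative must therefore vanish at $\zeta_0$. The zeros of $e^F$ are simple, by Assumption~\ref{ass}(a) and (a). Hence $F'(\zeta_0)=0$. By (a) and (c), this critical point is simple and differs from all $w_k^0$.

Finally, fix any $o\in\A$ and impose (i). By the submersion property, the closers can be adjusted continuously so that $I=q_o$ while the other constraints in \eqref{con} still hold. The critical points of $F$ are symmetric about the circle, so $\zeta_0$ stays on it, and $\im F(\zeta_0)=q_o/2$. The compact arc up to $\zeta_1$ contains no other critical point, so it persists. This proves (iii).
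\end{proof}

We will need a second coordinate. Map the disc conformally to the upper half-plane, with coordinate $\mathfrak z$, so that $\zeta_0\mapsto0$ and $w_o^0\mapsto\infty$. Write the image of $w_k^0$ as $-1/\xi_k$, with $\xi_o=0$. Then
\begin{equation}\label{half}
\frac{w_k}{w_o}=\frac{1+\xi_k\mathfrak z}{1+\xi_k\bar{\mathfrak z}},\qquad F=\text{const}-\sum s_k\log(1+\xi_k\mathfrak z).
\end{equation}
The orbit in (iii) leaves $0$ vertically, with $\re F$ increasing. After scaling $\mathfrak z$, the vector $\xi=\xi(q)$ therefore satisfies
\begin{equation}\label{xi}
\sum s_k\xi_k=0,\qquad\sum s_k\xi_k^2=-2,
\end{equation}
and $F=\text{const}-\mathfrak z^2+O(\mathfrak z^3)$.

\section{Motion Under the Nominal Gains}
From now on, $S$ is the sum of $z_k$ over the crowd, and $S_\G$ is the sum over the group. A group with all $w_k$ equal is \emph{collapsed}, and has $S_\G=0$.

\subsection{Rotating Formations}
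For $0<\varphi<\pi$, put $c=\sin\varphi$. Let $W(\varphi)$ be the state in which the angles, measured from $P$, are
\[
\theta_1=\varphi,\quad\theta_2=-\arcsin((1-\epsilon)c),\quad\theta_k=-\arcsin(\epsilon c/d)\ \text{(followers)},\quad\vartheta_k=\pi-\varphi\ \ (k\in\G).
\]
Let $c_1,c_2,c_3$ be the cosines of the first three angles. The sines cancel, so $|P|=r:=c_1+c_2+dc_3$. Every agent turns at the rate $rc$. Thus $W(\varphi)$ is an equilibrium modulo rotation.

\begin{lem}\label{rotor}
Let $\epsilon\leq1/10$, and consider the rotor alone, modulo rotation. Then $r>d$, and the curve $W$ is normally attracting. The function $\Gamma=\theta_1-(1-\epsilon)\theta_2-\epsilon\psi$ is conserved, and its derivative $\Gamma'(\varphi)$ along $W$ is positive. Finally, $\frac{d}{dt}|P|^2\geq0$, with equality only when all rotor agents turn at the same rate.
\end{lem}

\begin{proof}
We have $c_2^2-c_1^2=\epsilon(2-\epsilon)c^2$, so $c_1+c_2\geq\epsilon c^2/2$. Hence
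\[
rc_3-d=(c_1+c_2)c_3-\epsilon^2c^2/d\geq(c_1+c_2)/2>0,
\]
and $r>d$. With coincident followers, the Jacobian in $(\theta_1,\theta_2,\psi)$ has two zero eigenvalues, due to rotation and to $W$. The third is its trace,
\[
rc_1-1-\frac{rc_2-1}{1-\epsilon}-\frac d\epsilon(rc_3-d)\leq-(c_2-c_1)+2\epsilon-(c_1+c_2)<0,
\]
because $c_2\geq\sqrt\epsilon$. If $d=2$, the difference of the followers has the eigenvalue $-drc_3/\epsilon<0$.

Since $|c_1|\leq c_2,c_3$,
\[
\Gamma'=1+c_1\Big(\frac{(1-\epsilon)^2}{c_2}+\frac{\epsilon^2}{dc_3}\Big)\geq1-(1-\epsilon)^2-\epsilon^2>0 .
\]
Put $g_k=\im(\bar Pz_k)$. Then $\dot\Gamma=\sum g_k=0$, and
\[
\tfrac12\tfrac d{dt}|P|^2=\sum_{k\neq1}|K_k|g_k^2-\Big(\sum_{k\neq1}g_k\Big)^2 .
\]
As $\sum_{k\neq1}1/|K_k|=1$, the last claim is the Cauchy--Schwarz inequality with its case of equality.
\end{proof}

\subsection{Collapse of the Group}
\begin{lem}\label{capture}
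For almost every initial condition and all small $\epsilon$, the nominal solution has $|P|>1$ at all times. Modulo rotation, its $\omega$-limit set contains a point $W(\varphi_0)$, and $\varphi_0\to\varphi_*$ as $\epsilon\to0$.
\end{lem}

\begin{proof}
The fast equation of the followers is the gradient ascent of $|P|^2$ with $S$ frozen, so it preserves $|P|>1$. Apart from alignment with $S$, each of its equilibria with $P\neq0$ has an unstable eigenvalue. The followers therefore align with $S$ for almost every initial condition. By (T), the crowd then follows its free motion on compact time intervals, with $|P|\approx|S|+d$.

Fix a small $a>0$. By Lemma~\ref{init}, a time comes when the crowd angles $\vartheta_k$, $k\neq1$, lie within $a$ of each other, and the followers lie within $a$ of $\arg S$. While these two conditions hold, the conservation of $\sum\theta_k/K_k$ keeps $\vartheta_1-\vartheta_2=I+O(a+\epsilon)$. So $|S|$ is bounded below, and the $w_k$, $k\neq1$, lie at the angle $\pi-\varphi_*+O(a+\epsilon)$ from $P$. There the field contracts their differences at a rate independent of $\epsilon$, while agent $2$ is detuned by only $O(\epsilon)$. The followers are pulled towards $\arg S$ at a rate of order $1/\epsilon$. For $\epsilon\ll a$, both conditions therefore persist forever, and the group collapses exponentially.

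On the $\omega$-limit set, the rotor moves alone. At a point of this set where $|P|$ is largest, Lemma~\ref{rotor} shows that it rotates rigidly. It is then the rotor of some $W(\varphi_0)$ with $\varphi_0=\varphi_*+O(a)$. Along the orbit of that point, the angle of the group tends to $\pi-\varphi_0$.
\end{proof}

\subsection{Expansion of the Group}
Put $\varphi_1=\pi-\epsilon$. In $W(\varphi_1)$, the group lies at the repelling angle $\epsilon$.

\begin{lem}\label{release}
For small $\epsilon$, there are states $Z(q)$ with coincident followers, and positive multiples $v(q)$ of $\xi(q)$, both continuous in $q$, with the following properties, uniformly in $q$.
\begin{enumerate}
\item[(i)] As $\epsilon\to0$, the state $Z(q)$ has $\zeta\to\zeta_1(q)$, $w_1-w_2\to0$ and $\psi-\arg S\to0$.
\item[(ii)] Fix $\epsilon$, and let the rotor be within $O(\delta)$ of that of $W(\varphi_1)$. Set $\vartheta_k-\vartheta_o=\delta v_k(q)$ on $\G$. One can choose $\vartheta_o$, continuously and within $O(\delta)$ of its value in $W(\varphi_1)$, so that the nominal solution reaches $Z(q)+o(1)$ modulo rotation as $\delta\to0$. The time taken depends only on $\delta$, and $|P|>1$ throughout.
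\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: coordinates.} Let the followers coincide, and write
\[
\vartheta_k=\psi+\alpha+x_k\ \ (k\in\G,\ x_o=0),\qquad\vartheta_2=\psi+\pi+\chi,\qquad\vartheta_1=\vartheta_2+\epsilon J .
\]
Then
\[
\Sigma:=Se^{-i\psi}=e^{i\alpha}\sum s_ke^{ix_k}-2i\sin(\epsilon J/2)\,e^{i(\chi+\epsilon J/2)} .
\]
Note that $\re\Sigma>0$ implies $|P|>1$. Measure time in units of $1/d$, and put $g(\phi)=\im((1+\bar\Sigma/d)e^{i\phi})$ and $\omega=\im\Sigma/\epsilon$. The equations are
\[
\dot\alpha=g(\alpha)-\omega,\quad\dot x_k=g(\alpha+x_k)-g(\alpha),\quad
\dot\chi=-\frac{g(\chi)}{1-\epsilon}-\omega,\quad\epsilon\dot J=\frac{g(\chi)}{1-\epsilon}-g(\chi+\epsilon J).
\]
Substitute $x=\sqrt\epsilon\,y+\epsilon E\,n$, where $\sum s_ky_k=0$, and $n$ is a fixed vector with $n_o=0$ and $\sum s_kn_k=1$. The system in $(y,E,\chi,J,\alpha)$ is smooth in $\sqrt\epsilon$, including at zero. With $Q=-\frac12\sum s_ky_k^2$, its limit is
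\begin{gather*}
\dot y=y\cos\alpha,\qquad\dot E=E\cos\alpha+Q\sin\alpha,\qquad\dot J=\sin\chi-J\cos\chi,\\
\dot\chi=-\sin\chi-\omega,\qquad\dot\alpha=\sin\alpha-\omega,\qquad\omega=Q\sin\alpha+E\cos\alpha-J\cos\chi .
\end{gather*}

At the equilibrium $W(\varphi_1)$ we have $y=0$, $E=0$, $\alpha=O(\epsilon)$ and $\chi,J=-\epsilon(1+o(1))$. The linearization there is block triangular:
\begin{itemize}
\item the $(y,E)$ block is $\lambda$ times the identity, where $\lambda=g'(\alpha)\to1$;
\item the $(\chi,J)$ block has eigenvalues $0$ and $-2+o(1)$, and is driven only by $E$;
\item the $\alpha$ block is $\lambda$, and is driven only by $E,\chi,J$.
\end{itemize}
Lemma~\ref{app} of the Appendix, with the eigenvector $y=\xi(q)$, gives a solution $U(\varrho\xi)$, where $\varrho=e^{\lambda t}$. For small $\varrho$, it has $y=\varrho\xi+O(\varrho^2)$, and its other coordinates are within $O(\varrho^2)$ of the equilibrium. Hence
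\[
\re\Sigma/\epsilon\geq\epsilon^2/2+\varrho^2(1-O(\epsilon+\varrho))>0 .
\]
At $\epsilon=0$ this solution is exactly $y=\varrho\xi$, with all other coordinates zero, and $\Sigma/\epsilon=\varrho^2$ by \eqref{xi}. By continuity, $\re\Sigma>0$ for all $\varrho\leq6$ when $\epsilon$ is small.

\emph{Step 2: growth to a size independent of $\epsilon$.} All the quantities $\cot(x_k/2)$ solve the same affine equation $\dot C=g(\alpha)-g'(\alpha)C$. Their behavior as $t\to-\infty$ shows that $\cot(x_k/2)=X+1/(Y\xi_k)$, where
\[
\dot X=g(\alpha)-g'(\alpha)X,\qquad\dot Y=g'(\alpha)Y .
\]
This is \eqref{half} with $\mathfrak z=Y(X+i)$. By \eqref{xi},
\[
\sum s_ke^{ix_k}=4Y^2(1+iX)(1+O(|\mathfrak z|)).
\]
At $\varrho=6$, as $\epsilon\to0$, we have $x_k/\sqrt\epsilon\to6\xi_k$, and so $\mathfrak z\to0$. Comparison with $\Sigma/\epsilon\to36$ gives $X\to0$ and $4Y^2/\epsilon\to36$.

Put $u=\alpha+X$ and $H=\chi-\alpha$. For a small fixed $a$, consider the box
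\[
|u|\leq a,\qquad|X|\leq a,\qquad|H|\leq5a,\qquad|J|\leq8a,
\]
with $Y\leq a^2$. The solution is inside it at $\varrho=6$. In the box, $Y$ grows exponentially, so $R:=|S_\G|/\epsilon\geq30$. Up to errors $O(a^2)$,
\begin{gather*}
\dot X=u-2X,\qquad\dot H=-H-2u+2X,\qquad\dot J=H+u-X-J,\\
\dot u=2u-3X+J-R\sin(u+O(a^2)).
\end{gather*}
This field points inward on every face. Also $\re\Sigma/\epsilon\geq R\cos2a-O(a^2)>0$. So the solution reaches any fixed level $Y=Y_0\leq a^2$ inside the box.

\emph{Step 3: conclusion.} From that level on, (T) applies. The followers stay aligned with $S$, the difference $w_1-w_2$ remains $o(1)$, and the group follows its free motion. Since $F\approx\text{const}-\mathfrak z^2$, the free orbits through $\{Y=Y_0,\ |X|\leq a\}$ tend to the orbit of Lemma~\ref{target}(iii) as $Y_0\to0$.

Let $Z(q)=U(\varrho(q)\xi(q))$ be the state at which $\re F$ first equals $\re F(\zeta_1)$. The crossing is transversal, so $\varrho(q)$ is continuous. Letting first $\epsilon\to0$ and then $Y_0\to0$ proves (i).

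For (ii), take $v=\sqrt\epsilon\,\varrho(q)\xi(q)$, so that $E=0$. If $d=2$, the difference of the followers is one more stable coordinate. Choose $\alpha$ so that the deviation of the rotor and of $\alpha$ has no component along the eigenvalue $\lambda$. The second part of Lemma~\ref{app} then gives the claim.
\end{proof}

\subsection{Arrival at the Target}
By the \emph{stop} we mean the first time at which $|P|=1$. For $k\in\A\setminus\{o\}$, let $e_k$ be the value at the stop of $(\theta_k-\theta_o)-(\theta_k^*-\theta_o^*)$, reduced modulo $2\pi$.

\begin{lem}\label{stop}
Fix $h$, and then a small $\epsilon$. There is a continuous function $\mu$ of $q$, of initial states near $Z(q)$ modulo rotation, and of gains near the nominal ones, such that $\pm\mu>0$ when $q_o=\pm h$. If $|\mu|\leq\nu/2$, the stop occurs within a bounded time, $|P|$ has negative derivative there, and $|e_k-q_k|<h/2$ for all $k\in\A\setminus\{o\}$.
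\end{lem}

\begin{proof}
Start at $Z(q)$ with the nominal gains, in the frame where $\gamma=0$. Write $S=S_1+iS_2$. Let $\mu$ be the value of $\psi$ at the first time when $|\psi|=\nu$ or $S_1=-m-2\rho$.

\emph{Step 1: bounds up to that time.} While $|\zeta|,|\gamma|\leq\ell$, equation \eqref{id} and Lemma~\ref{target}(ii) give
\[
\dot S=-b\bar P(1+O(\nu^2)),
\]
since agents $1$ and $2$ contribute $o(1)$. Also $\re P=S_1+d\cos\psi\geq2/3$. By Gronwall's inequality, $S_2$, $\arg P$ and $dS_2/dS_1$ are $O(\nu)$, and $S_1$ decreases strictly. Further, $\int|P|\,dt\leq2(m+5\rho)/b$. By \eqref{mob}, the bounds on $\zeta$ and $\gamma$ are then never attained.

Put $L=d/\epsilon$ and $V=S_2-S_1\tan\psi$. Then
\begin{equation}\label{V}
\dot\psi=LV\cos\psi,\qquad\dot V=f-LS_1V\sec\psi,\qquad f=\sec\psi\,\im(\dot Se^{-i\psi})=O(b\nu).
\end{equation}
If $\psi=\pm\nu$ and $V=0$, then $P$ points along $e^{i\psi}$, so $\pm f>0$ and $\pm\ddot\psi>0$. This cannot happen at a first contact from inside. Both exits are therefore transversal, and $\mu$ is continuous.

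\emph{Step 2: the faces.} By Lemma~\ref{target}(ii),
\begin{equation}\label{saddle}
S_\G=-2b\,\overline{(\zeta-\zeta_s)}\,(1+O(\nu^2)),\qquad F-F(\zeta_s)=-b(\zeta-\zeta_s)^2(1+O(\nu^2)).
\end{equation}
For $q_o=\pm h$, the free orbit has $\im F=\pm h/2$ and misses the saddle. Along it, $\arg S$ reaches $\pm2\nu$ without first reaching $\mp\nu/2$. By (T), $\mu=\pm\nu$.

\emph{Step 3: the stop.} Suppose $|\mu|<\nu$, so that $|\psi|\leq\nu$ until $S_1=-m-2\rho$. By the mean value theorem, $V=O(1/L)$ at some time $t_1$ with $S_1\in[\rho,2\rho]$, and at some time $t_2$ with $S_1\in[-m-2\rho,-m-\rho]$. From \eqref{V},
\[
\tfrac12\tfrac d{dt}V^2=\frac{f\dot\psi}{L\cos\psi}-LS_1V^2\sec\psi .
\]
Where $S_1\geq0$, integrate from $t_1$ or from the previous zero of $V$. Where $S_1\leq0$, integrate up to $t_2$ or to the next zero. As $\psi$ is monotone on each such interval, we obtain
\[
LV^2\leq O(b\nu^2)+o(1)\qquad\text{on }[t_1,t_2].
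\]
Hence, for small $\nu$,
\[
\tfrac12\tfrac d{dt}|P|^2=\langle P,\dot S\rangle+dLV^2\cos^2\psi\leq-b/4\qquad\text{on }[t_1,t_2].
\]
Up to $t_1$ we have $\langle S,e^{i\psi}\rangle>0$, so $|P|>1$. At $t_2$ we have $|P|\leq1-\rho+o(1)$. The stop thus lies in between and is transversal. Since $V=o(1)$, it has $S=-me^{i\psi}+o(1)$.

Next, $\im(\bar SP)=-\epsilon\dot\psi$, so $\im F$ changes only by $o(1)$. When $S_1=0$, we have $S=o(1)$, and so $\zeta=\zeta_s+o(1)$. Therefore $\im F=o(1)$ at the stop. By Lemma~\ref{target}(ii), the set $\im F=0$ in $|\zeta|\leq\ell$ consists of a nearly horizontal and a nearly vertical arc through $\zeta_s$. On the right half of the first, $|S_\G|$ increases strictly, and it equals $m$ at $\zeta=0$. With \eqref{saddle}, this forces $\zeta=o(1)$ at the stop. Lemma~\ref{target}(i) now gives $e_k=q_k+o(1)$.

Finally, fix $\epsilon$. Since all crossings are transversal, the conclusions persist under small changes of the gains and of the initial state, rotated so that $\theta_o$ is unchanged.
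\end{proof}

\section{Reachable Velocity Directions}
\subsection{Slow Passage Between Collapse and Expansion}
Fix $h$ and then $\epsilon$ as above. It remains to connect $W(\varphi_0)$ to $W(\varphi_1)$. We perturb the gains to
\[
K_1=1+\tau,\quad\tau\in[\tau_0,2\tau_0];\qquad K_k=s_k\kappa_k,\quad|\kappa_k-1|\leq\eta\quad(k\in\G).
\]
Let $M\geq2$ bound all $|v_k(q)|$. The remaining constants $\sigma,\delta,\eta,\tau_0>0$ are chosen in this order, each sufficiently small. By Lemma~\ref{capture}, there is a time $t_0$, depending on $\delta$, at which all these solutions are within $\delta$ of $W(\varphi_0)$ modulo rotation, with $|P|>1$ until then.

Let $\bar\varphi(t)$ solve
\[
\dot{\bar\varphi}=\tau\,r\sin\bar\varphi/\Gamma'(\bar\varphi),\qquad\bar\varphi(t_0)=\varphi_0,
\]
and let $T$ be the time at which it reaches $\varphi_1$. Put $D(t)=e^{-\sigma(t-t_0)}+e^{-\sigma(T-t)}$. On $[t_0,T]$ we consider a \emph{truncated system}. In it, the term $S_\G$ in $P$ is replaced by its nearest point in the disc about $0$ of radius
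\[
\mathcal E(t)=\tau^2+2NM\delta D(t).
\]
Let $\Psi$ be the argument of the sum of the rotor. Put $\phi_k=\vartheta_k-\Psi$, lifted continuously from values near $\pi-\varphi_0$.

\begin{lem}\label{passage}
The truncated system has the following properties.
\begin{enumerate}
\item[(i)] The rotor stays within $O(\delta)$ of that of $W(\bar\varphi)$, and $|P|>1$. Moreover, $\Psi(T)-\Psi(t_0)=(\Delta+O(\delta))/\tau$, where $\Delta=\Gamma(\varphi_1)-\Gamma(\varphi_0)>0$.
\item[(ii)] If $\kappa_k=1-\eta$, then $\phi_k(T)<0$. If $\kappa_k=1+\eta$, then $\phi_k(T)>\pi/2$.
\item[(iii)] Suppose that $\phi_k(T)\in(\epsilon/2,2\epsilon)$ and $|\phi_k(T)-\phi_o(T)|\leq M\delta$ for all $k\in\G$. Then $|S_\G|<\mathcal E$ on $[t_0,T]$, so the truncation is inactive.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By Lemma~\ref{rotor}, the rotor has coordinates $(\varphi,n)$ near $W$, where $\varphi$ is a function of $\Gamma$ and $n=0$ on $W$. They satisfy
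\[
\dot\varphi=\tau\,r\sin\varphi/\Gamma'(\varphi)+O(\tau|n|+\mathcal E),\qquad\tfrac d{dt}|n|\leq-2\sigma|n|+O(\tau+\mathcal E).
\]
Hence $|n|=O(\tau+\delta D)$. Since $T-t_0=O(1/\tau)$, the error in the first equation has integral $O(\delta)$, and $\varphi=\bar\varphi+O(\delta)$. Integrating $\dot\Psi=r\sin\varphi+O(\tau+\delta D)$ proves (i). We also obtain
\begin{equation}\label{phi}
\dot\phi_k=r(\kappa_k\sin\phi_k-\sin\varphi)+O(\tau+\delta D).
\end{equation}

(ii) When $\varphi$ is near $\pi/2$, both $\dot\varphi$ and the error in \eqref{phi} are $O(\tau)$, which is much smaller than $\eta$. If $\kappa_k=1+\eta$, then $\dot\phi_k>0$ at $\phi_k=\pi/2$ at all times. If $\kappa_k=1-\eta$, then $\dot\phi_k\leq-\eta/4$ while $\sin\varphi\geq1-\eta/2$. This lasts a time at least of order $\sqrt\eta/\tau$. As $\dot\phi_k<0$ at both $\pi$ and $0$, the angle falls below $0$ and stays there.

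(iii) By \eqref{phi}, $\dot\phi_k<0$ at $\epsilon/4$ and at $\pi-\epsilon/4$. In view of its end values, each $\phi_k$ stays between these two angles. So $p(t):=\im(\bar Pw_o)$ is bounded below by a positive constant. By the mean value theorem, $x_k=\phi_k-\phi_o$ satisfies
\begin{equation}\label{diff}
\dot x_k=a_kx_k+(\kappa_k-\kappa_o)p,\qquad a_k=\kappa_kr\cos\tilde\phi_k+O(\delta),
\end{equation}
with $\tilde\phi_k$ between $\phi_k$ and $\phi_o$. In particular, $|a_k|\leq5$.

Fix a small $\iota>0$, independent of $\delta$. While $\bar\varphi\leq\pi/2-2\iota$, we have $\dot\phi_k>0$ at $\pi/2+\iota$. All $\phi_k$ then stay above this angle, and $a_k\leq-\iota/2$. While $\bar\varphi\geq\pi/2+2\iota$, we have $\dot\phi_k>0$ at $\pi/2-\iota$. The end condition then keeps all $\phi_k$ below this angle, and $a_k\geq\iota/2$.

Apply this with one value $\iota_0$ and with a much smaller value $\iota_1$, and take $\sigma\leq\iota_1/2$. For $t$ in the zone $|\bar\varphi-\pi/2|\leq2\iota_1$, we get
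\[
\int_{t_0}^ta_k\leq-c'/\tau,\qquad\int_t^Ta_k\geq c'/\tau
\]
with $c'>0$. The forcing in \eqref{diff} has a constant sign, so $x_k\exp(-\int a_k)$ is monotone and lies between its end values. Thus $|x_k|\leq e^{-c'/\tau}$ in the zone. Integrating \eqref{diff} over a unit interval of the zone gives $\kappa_k-\kappa_o=O(e^{-c'/\tau})$. Integrating forward from $t_0$ and backward from $T$ now gives
\begin{equation}\label{spread}
|x_k|\leq M\delta D(t)+O(e^{-c'/\tau}).
\end{equation}
Since $|S_\G|\leq\sum|x_k|$, the claim follows.
\end{proof}

\subsection{Assignment of the Velocity Directions}
\begin{thm}\label{main}
For each $N\geq15$, there is a null set of initial headings outside which the following holds. For every target satisfying Assumption~\ref{ass}, there are nonzero constant gains for which the solution of \eqref{sys} converges exponentially to a stable balanced formation, and
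\[
\lim_{t\to\infty}\theta_k(t)=\theta_k^*\pmod{2\pi}
\]
for all but at most $13$ agents if $N$ is even, and all but at most $14$ agents if $N$ is odd.
\end{thm}

\begin{proof}
We discard the null sets of Lemmas~\ref{init} and~\ref{capture}, for each of the finitely many choices of roles and signs. We also discard the data with $P_N(0)=0$ or $z_N(0)=P(0)/|P(0)|$. The set $\A$ omits $13+m$ agents, and we assign its headings.

\emph{Step 1: a map on a box.} The parameters $(\kappa,q,\tau)$ range over a box. Given them, run \eqref{unbraked} until $t_0$, and the truncated system until $T$. At time $T$, keep the rotor, and reset the group as in Lemma~\ref{release}(ii). Denote the reset angles by $\hat\phi_k=\epsilon+O(\delta)$, and the corresponding lifted heading of agent $o$ by $\hat\theta_o$. Then continue with \eqref{unbraked}. For small $\delta$, and then small $\eta$ and $\tau_0$, the solution arrives near $Z(q)$ with $|P|>1$. So Lemma~\ref{stop} applies.

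Let $\Upsilon(\mu)\in[0,1]$ be continuous, equal to $1$ for $|\mu|\leq\nu/4$ and to $0$ for $|\mu|\geq\nu/3$. Choose $\Omega\equiv\theta_o^*$ modulo $2\pi$ within $2\pi$ of $3\Delta/(4\tau_0)$. Define a continuous map $\mathcal F$ by the components
\begin{align*}
&\phi_k(T)-\hat\phi_k&&\text{paired with }\kappa_k,\ k\in\G,\\
&\mu&&\text{paired with }q_o,\\
&q_k+\Upsilon(\mu)(e_k-q_k)&&\text{paired with }q_k,\ k\in\A\setminus\{o\},\\
&\Omega-\hat\theta_o-\Upsilon(\mu)(\theta_o^{\rm stop}-\hat\theta_o)&&\text{paired with }\tau .
\end{align*}
Each component is negative on the lower face of its parameter and positive on the upper face. For the first line, this is Lemma~\ref{passage}(ii). For the next two, it is Lemma~\ref{stop}. For the last, it follows from Lemma~\ref{passage}(i), since the turning before $t_0$ and after $T$ is bounded independently of $\tau_0$. Thus (D) applies.

At a zero of $\mathcal F$, the reset changes nothing, and by Lemma~\ref{passage}(iii), neither does the truncation. The trajectory is then a true solution of \eqref{unbraked}. It has $|P|>1$ until a transversal stop, at which every agent of $\A$ has its target heading.

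\emph{Step 2: the brake.} Choose a compact neighborhood $\mathcal N$ of the zero set on which $\Upsilon=1$, the truncation is inactive, and the true solution of \eqref{unbraked} has a transversal stop. Consider \eqref{sys} with $K_N\to\infty$. By (T), the brake follows $-P/|P|$, and the reduced field is that of \eqref{unbraked} multiplied by $1-1/|P|$. The reduced solution tends to the stop. So after a long fixed time, the solution of \eqref{sys} is as close to the stop as we wish, uniformly on $\mathcal N$.

At the stop, $z_N=-P$, and
\[
\langle Az_N,z_N\rangle=-\tfrac12\tfrac d{dt}|P|^2>0,
\]
where the derivative is taken along \eqref{unbraked}. The brake adds the term $K_N\langle\cdot,iz_N\rangle iz_N$ to $A$. Hence $A\geq a_0>0$ on a neighborhood of the stop, where neither $a_0$ nor the neighborhood depends on the large $K_N$. There $|P_N|$ decays at the rate $a_0$. The agents $k<N$ move by a further $O(|P_N|)$, and so does $z_N=P_N-P$.

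The solution therefore converges exponentially to a stable balanced formation. Its limiting headings are continuous on $\mathcal N$, and they tend uniformly to the headings at the true stop as $K_N\to\infty$.

Add the differences between these two sets of headings to $e_k$ and $\theta_o^{\rm stop}$ in $\mathcal F$. For large $K_N$, (D) gives a zero of the new map in $\mathcal N$. The first line of $\mathcal F$ is unchanged, so the reset again changes nothing. The last two lines then say that every agent of $\A$ converges to its target heading.
\end{proof}

\begin{cor}\label{allN}
There is an absolute constant $C_1$ such that, for all $N\geq C_1$, Theorem~\ref{main} holds without Assumption~\ref{ass}(b), with at most $C_1$ exceptional agents.
\end{cor}

\begin{proof}
Fix an integer $n\geq2C_0+7$. As in Step~1 of Lemma~\ref{target}, select $2n$ agents whose targets have a sum $v$ with $|v|\leq\sqrt{2n}$. Replace these targets by a regular $n$-gon and a fan of $n$ unit vectors with sum $v$. By the multiplier argument of that step, a small perturbation with the same sum makes all $N$ headings distinct. The $n$-gon ensures (b). Apply Theorem~\ref{main}, and take $C_1=2n+14$.
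\end{proof}

\subsection{Explicit Expression for the Gains}
\begin{thm}\label{law}
In the setting of Theorem~\ref{main}, there is an angle $\vartheta_0$ with the following property. For every $\epsilon'>0$, the gains can be chosen so that all the assigned agents satisfy
\[
|K_k|=\kappa+\kappa'\Big(\cot\frac{\vartheta_k^*-\vartheta_0}2+\epsilon_k\Big),\qquad|\epsilon_k|<\epsilon',
\]
with constants $\kappa$ and $\kappa'\neq0$. Here $\vartheta_k^*=\theta_k^*$ if $K_k>0$, and $\vartheta_k^*=\theta_k^*+\pi$ if $K_k<0$.
\end{thm}

\begin{proof}
Put $a=\kappa_o\langle P,w_o\rangle$. By \eqref{spread}, $\int_{t_0}^T|a_k-a|=O(\delta)$. Solving \eqref{diff} gives
\[
\delta v_k(q)=(\kappa_k-\kappa_o)\Lambda(1+O(\delta))+O\big(\delta e^{\int_{t_0}^Ta}\big),\qquad
\Lambda=\int_{t_0}^Tp(t)\,e^{\int_t^Ta}\,dt>0 .
\]
The stretch $\bar\varphi\leq\pi/2-2\iota_0$ contributes at most $-c''/\tau$ to $\int a$, with $c''>0$ independent of $\epsilon$. Up to $\bar\varphi=\pi/2-2\iota_1$ we have $a\leq0$. The remaining stretch contributes at most
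\[
\frac5\tau\int_{\pi/2-2\iota_1}^{\pi-\epsilon}\frac{\Gamma'(\varphi)}{\sin\varphi}\,d\varphi .
\]
Here $\Gamma'\leq2$, and $\Gamma'=O(\epsilon)$ on $[\pi/2+\iota,\pi]$ for each fixed $\iota>0$. This integral therefore tends to zero with $\epsilon$ and $\iota_1$, and so $\int_{t_0}^Ta\to-\infty$ as $\tau\to0$.

It follows that $\kappa_k-\kappa_o$ is proportional to $\xi_k(q)$, up to an arbitrarily small error. Also $\xi(q)\to\xi(0)$ as $h\to0$. Finally, $\xi_k(0)$ is the image of $w_k^*$ under a M\"obius map from the circle to the real line. Every such map is an affine function of $\cot((\vartheta-\vartheta_0)/2)$, where $e^{i\vartheta_0}$ is its pole.
\end{proof}

\begin{remark}
The gains, and the set of exceptional agents, depend on both the initial headings and the target. The brake and the followers have large gains, while the magnitudes of the gains in $\G$ differ by exponentially small amounts. The final formation is stable, but we claim no useful robustness of the assignment to errors in the gains.
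\end{remark}

\section{Conclusions}
We have shown that constant gains of both signs assign all but a bounded number of velocity directions in balanced formation, for almost every initial condition and for targets with distinct headings. For the gains constructed here, the final headings are, to leading order and up to reversal by the signs, a M\"obius image of the gain magnitudes.

Three questions remain open. We do not know whether the exceptional agents can be removed altogether for large $N$, or whether the convergence point of the centroid can be assigned at the same time. It would also be useful to know how much precision in the gains is really necessary.

\section{Appendix}
The following is a standard construction of a strong unstable manifold.

\begin{lem}\label{app}
Let $\dot Z=\mathcal LZ+\mathcal R(Z)$ be smooth, with $\mathcal R=O(|Z|^2)$. Let $\lambda>0$, and suppose that $\|e^{t(\mathcal L-\lambda)}\|\leq C(1+t)$ for $t\geq0$. If $\mathcal Lv=\lambda v$, there is a unique solution
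\[
U(e^{\lambda t}v)=e^{\lambda t}v+O(e^{2\lambda t})\qquad(t\to-\infty).
\]
It depends continuously on $v$, and on parameters for which these bounds are uniform.

Suppose that it exists up to $t=0$. Let $v_\delta'$ be bounded vectors in an invariant subspace on which the eigenvalues of $\mathcal L$ have real part at most $0$. Then the solution starting from $\delta(v+v_\delta')$ at time $t_\delta=\lambda^{-1}\log\delta$ differs from $U(e^{\lambda t}v)$ by $o(1)$ on $[t_\delta,0]$, as $\delta\to0$.
\end{lem}

\begin{proof}
Consider
\[
Z(t)=e^{\lambda t}v+\int_{-\infty}^te^{(t-u)\mathcal L}\mathcal R(Z(u))\,du
\]
in the norm $\sup_{t\leq t_1}e^{-\lambda t}|Z(t)|$. On a fixed ball, the integral has Lipschitz constant $O(e^{\lambda t_1})$. For $t_1\ll0$, the contraction principle gives the first part.

The second solution satisfies the same equation, with lower limit $t_\delta$ and the additional term $e^{\lambda t}e^{(t-t_\delta)(\mathcal L-\lambda)}v_\delta'$. It is therefore bounded in the same norm. The additional term tends to zero for each fixed $t$. Dominated convergence and the contraction estimate give convergence for $t\leq t_1$. Both solutions are uniformly small for very negative $t$, and continuous dependence covers $[t_1,0]$.
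\end{proof}

\end{document}
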